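# A Short Proof of Coverage for Robust Empirical Bayes Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the robust empirical Bayes confidence intervals of Armstrong, Kolesár and Plagborg-Møller (2022) control average coverage and empirical Bayes coverage. Their critical value protects against every bias distribution that matches a vector of estimated moments. With probability approaching one, these distributions include a slight contamination of the true empirical distribution of the biases. The critical value therefore exceeds an oracle quantile, and coverage follows from a union bound. The proof uses no duality theory and no continuity of the worst-case problem. It also yields the general versions of the theorem, which allow for approximate normality, heteroskedasticity, arbitrary moment functions and conditioning on covariates.

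## 1 Introduction

Studies of teachers, hospitals and neighborhoods routinely shrink a large number of noisy estimates toward a regression line. Shrinkage introduces bias, and a confidence interval has to allow for it. The intervals of Morris (1983) do so by modeling the effects as normal. Armstrong, Kolesár and Plagborg-Møller (2022, henceforth AKP) instead compute a worst-case critical value over all bias distributions with given moments. Their main result, Theorem 4.1, says that the resulting robust empirical Bayes confidence intervals (EBCIs) have asymptotic coverage at least $1-\alpha$. This holds on average across units when the effects are fixed, and unit by unit when the effects are exchangeable.

With known moments the result is immediate. The difficulty is that the moments are estimated from the same data as the effects. The critical value is then random, and the true bias distribution need not belong to the class it protects against. AKP deal with this by establishing uniform continuity of the value of an infinite-dimensional linear program.

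This paper shows that one feasible point of that program is enough. Give weight $1-\lambda$ to the true bias distribution, and use the remaining weight $\lambda$ to make the moments match their estimates exactly. The critical value protects against this mixture at level $\alpha$, so it protects against the truth at level $\alpha+\lambda$. It therefore exceeds a threshold that does not depend on the sampling noise, and coverage at that threshold can be computed directly.

The argument proves AKP's Theorem 4.1 in two short steps. The same steps prove their general Theorems C.1 and C.2, the former without its growth condition on the moment functions. The printed statement of Theorem 4.1 leaves its conditions on the covariates to the appendix results from which it is derived. We make them explicit, in weaker form, and Remark 3.1 shows that they cannot be omitted.

Average coverage goes back to Wahba (1983). Restoring feasibility by a convex combination with an interior point is a classical device in convex programming (Robinson, 1975), and contamination neighborhoods are due to Huber (1964). Stability of moment-constrained worst-case problems is studied by Sun and Xu (2016) and Zhang, Xu and Zhang (2016). Recent coverage results for other intervals, based on estimating an entire latent distribution, include Xie (2026), Chen, Deb and Ignatiadis (2026), and Ling, Li, Guan and Ignatiadis (2026). Chen et al. also express average coverage through a random index, and Ling et al. also compare with an oracle. The only earlier proof we know of the theorems below is AKP's.

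Section 2 presents the idea in a simple model. Section 3 states the theorems, and Section 4 compares the proof with the original. Appendix A contains all proofs. The proof of the main theorem, in Appendix A.1, needs only Sections 3.1 and 3.2.

## 2 Simple example

Let $Y_i\sim N(\theta_i,1)$, $i=1,\dots,n$, with fixed means. Consider the intervals $wY_i\pm\hat\chi w$ for a fixed $w\in(0,1)$. The $t$-statistic $Z_i=(wY_i-\theta_i)/w$ is $N(b_i,1)$, where $b_i=(1-1/w)\theta_i$. Let $F_n$ be the empirical distribution of the $b_i$, let $m_n$ be its second moment, and let $\hat m\ge0$ estimate $m_n$.

For a standard normal $U$ and a distribution $F$, write
$$
r(b,\chi)=P(|U+b|>\chi),\qquad S_F(\chi)=\int r(b,\chi)\,dF(b).
$$
Thus $S_{F_n}(\chi)$ is the average non-coverage of a nonrandom critical value $\chi$. The robust critical value $\hat\chi$ satisfies $S_H(\hat\chi)\le\alpha$ for every $H$ with second moment $\hat m$.

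Fix $\lambda\in(0,1-\alpha)$, and let $q_n$ solve $S_{F_n}(q_n)=\alpha+\lambda$. Suppose $\hat m\ge(1-\lambda)m_n$. Let $H$ put weight $1-\lambda$ on $F_n$ and weight $\lambda$ on the point $\{(\hat m-(1-\lambda)m_n)/\lambda\}^{1/2}$. Its second moment is $\hat m$, so $S_{F_n}(\hat\chi)\le S_H(\hat\chi)+\lambda\le\alpha+\lambda$. This means $\hat\chi\ge q_n$. Because $q_n$ is nonrandom,
$$
\frac1n\sum_{i=1}^nP(|Z_i|>\hat\chi)\le\alpha+\lambda+P\big(\hat m<(1-\lambda)m_n\big).
$$
The bound holds for every $n$, whatever the dependence among $\hat m$ and the $Y_i$. The last term vanishes if $\hat m/m_n\to_p1$.

## 3 Main results

### 3.1 Critical values

Fix $\alpha\in(0,1)$. For $U\sim N(0,1)$ and $\chi\in(-\infty,\infty]$, let $r(b,\chi)=P(|U+b|>\chi)$ and $S_F(\chi)=\int r(b,\chi)\,dF(b)$. The normal density is positive and below $1/2$. Hence $r$ is 1-Lipschitz in each argument, and $S_F$ decreases strictly and continuously from 1 to 0 on $[0,\infty]$.

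Given moment functions $g\colon\mathbb R\to\mathbb R^p$, let $\mathcal M_g\subseteq\mathbb R^p$ be the set of vectors $\int g\,dF$ attained by probability distributions $F$. AKP's critical value is
$$
\operatorname{cva}_g(m)=\inf\{\chi\ge0:\rho_g(m,\chi)\le\alpha\},\qquad
\rho_g(m,\chi)=\sup\Big\{S_H(\chi):\int g\,dH=m\Big\},
$$
with $\inf\emptyset=\infty$. We use just one of its properties, which follows from the definition and the continuity of $S_H$:
$$
\int g\,dH=m\quad\Longrightarrow\quad S_H(\operatorname{cva}_g(m))\le\alpha. \tag{1}
$$

### 3.2 Coverage of the baseline intervals

Let $\theta=(\theta_1,\dots,\theta_n)$ be the effects and $X=(X_1,\dots,X_n)$ the covariates. Either may be nonrandom. The baseline procedure takes $g(b)=(b^2,b^4)$ and estimates $\hat\delta,\hat\sigma,\hat\mu_2,\hat\kappa$, and sets
$$
\hat w=\frac{\hat\mu_2}{\hat\mu_2+\hat\sigma^2},\qquad
\hat\theta_i=X_i'\hat\delta+\hat w(Y_i-X_i'\hat\delta),\qquad
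\hat m=\Big(\frac{\hat\sigma^2}{\hat\mu_2},\ \frac{\hat\kappa\hat\sigma^4}{\hat\mu_2^2}\Big).
$$
The robust EBCI is $CI_i=[\hat\theta_i\pm\hat\chi\hat w\hat\sigma]$, with $\hat\chi=\operatorname{cva}_g(\hat m)$. For a fixed vector $\delta$, put
$$
\varepsilon_i=\theta_i-X_i'\delta,\qquad \mu_{j,n}=\frac1n\sum_{i=1}^n\varepsilon_i^j,\qquad \kappa_n=\mu_{4,n}/\mu_{2,n}^2 .
$$

**Theorem 3.1** (AKP, Theorem 4.1 and Remark 4.1). *Let $Y_i\mid\theta,X\sim N(\theta_i,\sigma^2)$ with $\sigma>0$. Assume that, almost surely,*

1. *$\mu_{2,n}\to\mu_2\in(0,\infty)$ and $\kappa_n\to\kappa\in(1,\infty)$;*
2. *$(\hat\delta,\hat\sigma,\hat\mu_2,\hat\kappa)\to_p(\delta,\sigma,\mu_2,\kappa)$ under $P(\cdot\mid\theta)$;*
3. *$\limsup_n n^{-1}\sum_i\|X_i\|<\infty$.*

*Then the following hold.*

*(a) Average coverage: $\liminf_n n^{-1}\sum_iP(\theta_i\in CI_i\mid\theta)\ge1-\alpha$ almost surely.*

*(b) Realized coverage: if the $Y_i$ are independent given $(\theta,X)$, then, almost surely, $n^{-1}\sum_i\mathbf 1\{\theta_i\in CI_i\}\ge1-\alpha+o_p(1)$ under $P(\cdot\mid\theta)$.*

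*(c) Empirical Bayes coverage: $\liminf_nP(\theta_i\in CI_i)\ge1-\alpha$ for a given $i$, provided that either (i) $P(\theta_j\in CI_j)$ is the same for all $j$, or (ii) $\varepsilon_1,\dots,\varepsilon_n$ are exchangeable and $X_i=O_p(1)$.*

Parts (a) and (c) allow arbitrary dependence among the $Y_i$. Condition (i) is the form of exchangeability used in AKP's proof. It holds when the units are exchangeable and the estimators treat them symmetrically. Condition (ii) asks for no symmetry of the estimators or the noise. Its requirement $X_i=O_p(1)$ is automatic unless $X_i$ changes with $n$. When $X_i$ is just an intercept, (ii) says only that the $\theta_i$ are exchangeable.

**Remark 3.1** (Conditions on the covariates). Condition 3 does not appear in the printed Theorem 4.1. AKP deduce that theorem from their Theorem C.2, which assumes more, namely a bound on $n^{-1}\sum_i\|X_i\|^4$. Some such condition is needed. Let the $\theta_i$ be i.i.d. $N(0,1)$, with $\sigma=\hat\sigma=\hat\mu_2=1$ and $\hat\kappa=3$. If $X_i=i$, $\delta=0$ and $\hat\delta=n^{-1/2}$, then conditions 1 and 2 hold. But the intervals have fixed length and are displaced by $i/(2\sqrt n)$, so average coverage tends to zero.

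Exchangeability must also take account of the covariates. In the same example, take instead $\hat\delta=\delta=1$, $X_1=K$, and $X_i=0$ for $i>1$. The $\theta_i$ are exchangeable and the estimators are constant. Yet the coverage of $CI_1$, which does not depend on $n$, tends to zero as $K\to\infty$.

### 3.3 General shrinkage estimators

We now work with triangular arrays in which the $\theta_i$ and some conditioning variables $\tilde X_i$ are nonrandom. The intervals are $CI_i=[\hat\theta_i\pm\hat\chi_i\,\mathrm{se}_i]$, with $\hat\chi_i=\operatorname{cva}_g(\hat m_i)$. Let $Z_i=(\hat\theta_i-\theta_i)/\mathrm{se}_i$. The noise component $U_i$ of $Z_i$ need only be approximately normal:
$$
\max_{i\le n}|P(U_i\le t)-\Phi(t)|\to0\quad\text{for each }t. \tag{2}
$$

Let $\mathcal A$ be a family of sets $\mathcal X$ for each of which the size $N_{\mathcal X}$ of $\mathcal I_{\mathcal X}=\{i\le n:\tilde X_i\in\mathcal X\}$ tends to infinity. A statement holds *on $\mathcal X$* if it holds when the index $I$ is drawn uniformly from $\mathcal I_{\mathcal X}$, independently of the data. The fraction of these intervals that miss is
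$$
ANC_n(\mathcal X)=\frac1{N_{\mathcal X}}\sum_{i\in\mathcal I_{\mathcal X}}\mathbf 1\{|Z_i|>\hat\chi_i\}.
$$
We say that *non-coverage on $\mathcal X$ is at most $\beta$* if $E[ANC_n(\mathcal X)]\le\beta+o(1)$ and, when the $U_i$ are independent, also $ANC_n(\mathcal X)\le\beta+o_p(1)$.

**Theorem 3.2** (AKP, Theorem C.1). *Let $Z_i=U_i+b_i+R_i$, where the $b_i$ are nonrandom and (2) holds. Let $m(\cdot)$ take values in a compact subset $M$ of the interior of $\mathcal M_g$. Assume that for every $\mathcal X\in\mathcal A$:*

1. *on $\mathcal X$, we have $R_I\to_p0$, $\ \hat m_I-m(\tilde X_I)\to_p0$, and $E[g(b_I)-m(\tilde X_I)]\to0$;*
2. *for each $\eta>0$, $\mathcal X$ has a finite partition into members of $\mathcal A$, on each of which $m(\cdot)$ varies by at most $\eta$.*

*Then non-coverage on every $\mathcal X\in\mathcal A$ is at most $\alpha$.*

These hypotheses restate AKP's Assumptions C.1–C.4. AKP also require some $g_j$ to be nonnegative and to diverge as $|b|\to\infty$, which is not needed here.

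### 3.4 Heteroskedastic shrinkage toward a regression

Keep the setting of Section 3.3. Let $\tilde X_i$ lie in $\mathcal S_1\times\dots\times\mathcal S_s$, where each factor is a nondegenerate compact interval or a finite set, and let its first coordinate be $\sigma_i$. Let $\mathcal A$ consist of the products of positive-length subintervals of the interval factors and nonempty subsets of the finite factors.

Take $g(b)=(b^{\ell_1},\dots,b^{\ell_p})$ for positive integers $\ell_j$, at least one of them even. The regressors $X_i$ are nonrandom and are estimated by $\hat X_i$. The vector $\hat\mu=(\hat\mu_{\ell_j})_{j\le p}$ estimates the moments of $\varepsilon_i=\theta_i-X_i'\delta$. With weights $\hat w_i=w(\hat\gamma,\hat\sigma_i)$, set
$$
\hat\theta_i=\hat X_i'\hat\delta+\hat w_i(Y_i-\hat X_i'\hat\delta),\quad
\mathrm{se}_i=\hat w_i\hat\sigma_i,\quad
\hat c_i=\frac{\hat w_i-1}{\mathrm{se}_i},\quad
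\hat m_i=(\hat c_i^{\,\ell_j}\hat\mu_{\ell_j})_{j\le p}.
$$

**Theorem 3.3** (AKP, Theorem C.2). *Assume that:*

1. *$U_i=(Y_i-\theta_i)/\hat\sigma_i$ satisfies (2);*
2. *$\sigma_i\ge\underline\sigma>0$, and $w$ is continuous and bounded away from zero on an open set containing $\{\gamma\}\times\mathcal S_1$;*
3. *$(\hat\delta,\hat\gamma,\hat\mu)\to_p(\delta,\gamma,\mu)$, with $\mu$ in the interior of $\mathcal M_g$;*
4. *on every $\mathcal X\in\mathcal A$, we have $\hat\sigma_I-\sigma_I\to_p0$, $\ \hat X_I-X_I\to_p0$, $\ X_I=O_p(1)$, and $E[g(\varepsilon_I)]\to\mu$.*

*Then non-coverage on every $\mathcal X\in\mathcal A$ is at most $\alpha$.*

Condition 2 is as in AKP, and their Assumptions C.5–C.7 imply the other conditions. Independence of the pairs $(Y_i,\hat\sigma_i)$ implies independence of the $U_i$.

**Remark 3.2** (Conditional empirical Bayes coverage). AKP's Corollary C.1 follows by integration, as in their paper. Let $\tilde X_i$ be random with finitely many values. Suppose Theorem 3.3 applies almost surely, conditionally on variables that include $(\theta,X,\tilde X)$, and let $A_n$ be the conditional mean of $ANC_n(\{x\})$. Then $E(A_n-\alpha)_+\to0$ by bounded convergence. If $P(\theta_i\in CI_i\mid\mathcal I_{\{x\}})$ is the same for all $i\in\mathcal I_{\{x\}}$, then
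$$
P(\theta_j\notin CI_j\mid\tilde X_j=x)=E[A_n\mid\tilde X_j=x]\le\alpha+\frac{E(A_n-\alpha)_+}{P(\tilde X_j=x)}.
$$
The right side tends to $\alpha$ for each value $x$ whose probability stays away from zero.

## 4 Comparison with other approaches

AKP derive Theorem 4.1 from Theorem C.2, and Theorem C.2 from Theorem C.1, using six lemmas in their Supplemental Appendices D.5 and D.6. Four of the lemmas concern the regularity of $\rho_g$. They:

- verify an interiority condition for the cone of measures;
- apply the duality theorem of Smith (1995) to obtain continuity in $m$;
- upgrade this to uniform continuity over an unbounded range of $\chi$;
- control upper and lower envelopes of $\rho_g$ over balls of moment vectors.

Lemma A.1 replaces all four with one mixture. Their growth condition on $g$ enters through the third, so it disappears as well.

One could shorten the original proof by noting that concavity of $\rho_g$ in $m$ follows from mixing, without duality. One would still have to pass from concavity to continuity, and then from $\rho_g$ to its inverse in $\chi$. A continuous-mapping argument for $\hat\chi$ needs the same two passages. We avoid both by comparing $\hat\chi$ with a quantile under the *true* bias distribution. The only function inverted is the tail function $S_{F_n}$, and neither $\hat\chi$ nor the quantile is ever shown to converge.

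The last of AKP's six lemmas asserts that rescaling by a constant $c$ preserves interiority of a moment vector. This requires $c\ne0$, whereas the hypotheses of Theorem C.2 allow $w=1$ and hence $c=0$. Our proof of Theorem 3.3 needs only that rescaling preserves *attainability* of moments, so it covers this case too.

Several ingredients are AKP's: the coverage argument for known moments, the use of a nonrandom lower bound for the critical value, the treatment of the remainder in (3) and Lemma A.2, and the partition into cells in the general theorems. What is new is the choice of lower bound and its derivation from a single feasible mixture.

## Appendix A Proofs

We abbreviate "with probability approaching one" by w.p.a.1. All estimated denominators are nonzero w.p.a.1, and the definitions used off that event do not matter.

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $\lambda\in(0,1)$, and let $F$ be a distribution with $\int g\,dF=\bar m$. If $v=(m-(1-\lambda)\bar m)/\lambda$ belongs to $\mathcal M_g$, then $S_F(\operatorname{cva}_g(m))\le\alpha+\lambda$.*

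*Proof.* Choose $G$ with moments $v$. Then $H=(1-\lambda)F+\lambda G$ has moments $m$. Since $0\le r\le1$, we have $S_F\le(1-\lambda)S_F+\lambda\le S_H+\lambda$. Now apply (1). ∎

Fix $\lambda\in(0,1-\alpha)$ and work under $P(\cdot\mid\theta)$. Put $b_i=c_n\varepsilon_i$, where $c_n=-\sigma/\mu_{2,n}$ (and $c_n=0$ if $\mu_{2,n}=0$). Let $F_n$ be the empirical distribution of the $b_i$, and define $q_n$ by $S_{F_n}(q_n)=\alpha+\lambda$.

*Step 1: $\hat\chi\ge q_n$ w.p.a.1.* The second and fourth moments of $F_n$ are $m_n=(\sigma^2/\mu_{2,n},\ \kappa_n\sigma^4/\mu_{2,n}^2)$. Both $m_n$ and $\hat m$ converge in probability to $m=(\sigma^2/\mu_2,\ \kappa\sigma^4/\mu_2^2)$. Hence so does $v=(\hat m-(1-\lambda)m_n)/\lambda$.

Since $\kappa>1$, we have $v_1>0$ and $v_2>v_1^2$ w.p.a.1. Any such $v$ lies in $\mathcal M_g$: put mass $v_1^2/v_2$ at $\sqrt{v_2/v_1}$ and the rest at zero. Lemma A.1 then gives $S_{F_n}(\hat\chi)\le\alpha+\lambda$, that is, $\hat\chi\ge q_n$.

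*Step 2: a union bound.* Let $U_i=(Y_i-\theta_i)/\sigma$ and $\hat c=-\hat\sigma/\hat\mu_2$. The $t$-statistic $Z_i=(\hat\theta_i-\theta_i)/(\hat w\hat\sigma)$ equals $U_i+b_i+R_i$, where
$$
R_i=(\sigma/\hat\sigma-1)U_i+(\hat c-c_n)\varepsilon_i-\hat c\,X_i'(\hat\delta-\delta).
$$
Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else. By conditions 1 and 3 and Markov's inequality, $\varepsilon_I$ and $X_I$ are $O_p(1)$. Also, $U_I$ is standard normal given $(\theta,X,I)$. So $R_I\to_p0$ by condition 2. The interval $CI_i$ misses $\theta_i$ when $|Z_i|>\hat\chi$, and
$$
\mathbf 1\{|Z_i|>\hat\chi\}\le\mathbf 1\{|U_i+b_i|>q_n-\lambda\}+\mathbf 1\{|R_i|>\lambda\}+\mathbf 1\{\hat\chi<q_n\}. \tag{3}
$$
At $i=I$, the last two terms have expectation $o(1)$. Given $(\theta,X)$, the first has expectation $S_{F_n}(q_n-\lambda)\le\alpha+2\lambda$. As $\lambda$ is arbitrary, this proves (a).

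For (b), average (3) over $i$. Given $(\theta,X)$, the first average has mean at most $\alpha+2\lambda$ and variance at most $1/n$. The other two averages are $o_p(1)$.

For (c) under (i), take expectations in (a) and use Fatou's lemma. Under (ii), note that Steps 1 and 2 also hold under $P$, by bounded convergence. Since $c_n$ and $q_n$ are symmetric functions of $\varepsilon_1,\dots,\varepsilon_n$, the vector $(\varepsilon_i,b_i,q_n)$ has the same law as $(\varepsilon_I,b_I,q_n)$. Hence $\varepsilon_i=O_p(1)$ and $R_i\to_p0$. Taking expectations in (3) gives
$$
P(\theta_i\notin CI_i)\le E[r(b_I,q_n-\lambda)]+o(1)\le\alpha+2\lambda+o(1).\qquad∎
$$

### A.2 Proof of Theorem 3.2

We first record Step 2 for approximately normal noise.

**Lemma A.2.** *Let $Z_i=U_i+b_i+R_i$, where the $b_i$ are nonrandom and (2) holds. Let $F_n$ be the empirical distribution of $\{b_i:i\in\mathcal I_{\mathcal X}\}$, and let $\beta\in(0,1)$. Suppose that, on $\mathcal X$, $R_I\to_p0$ and $S_{F_n}(\hat\chi_I)\le\beta$ w.p.a.1. Then non-coverage on $\mathcal X$ is at most $\beta$.*

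*Proof.* Define $q_n$ by $S_{F_n}(q_n)=\beta$, so that $\hat\chi_I\ge q_n$ w.p.a.1. Pointwise convergence of distribution functions to a continuous distribution function is uniform (Pólya's theorem; van der Vaart, 1998, Lemma 2.11). Applying this along a maximizing sequence of indices gives $\Delta_n=\max_i\sup_t|P(U_i\le t)-\Phi(t)|\to0$.

For any $\lambda>0$, average (3) over $\mathcal I_{\mathcal X}$, with $\hat\chi_i$ in place of $\hat\chi$. The last two averages have mean $o(1)$. The first has mean at most $\beta+\lambda+2\Delta_n$, and variance at most $1/N_{\mathcal X}$ if the $U_i$ are independent. Let $\lambda\downarrow0$. ∎

To prove the theorem, choose $d>0$ such that every point within distance $d$ of $M$ lies in $\mathcal M_g$. Fix $\lambda\in(0,1-\alpha)$, and partition $\mathcal X$ into cells on which $m(\cdot)$ varies by at most $\lambda d/2$.

Work on one cell, and put $\bar m=E[g(b_I)]$. By condition 1, $\|\bar m-m(\tilde X_I)\|\le\lambda d/2+o(1)$. Thus $v=(\hat m_I-(1-\lambda)\bar m)/\lambda$ satisfies
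$$
\|v-m(\tilde X_I)\|\le\frac{\|\hat m_I-m(\tilde X_I)\|+\|\bar m-m(\tilde X_I)\|}{\lambda}\le\frac d2+o_p(1),
$$
so $v\in\mathcal M_g$ w.p.a.1. By Lemmas A.1 and A.2, non-coverage on the cell is at most $\alpha+\lambda$. The same bound holds on $\mathcal X$, because $ANC_n(\mathcal X)$ is a weighted average over finitely many cells, with nonrandom weights. Let $\lambda\downarrow0$. ∎

### A.3 Proof of Theorem 3.3

The function $c(t,s)=(w(t,s)-1)/(w(t,s)s)$ is bounded and uniformly continuous near the compact set $\{\gamma\}\times(\mathcal S_1\cap[\underline\sigma,\infty))$. Put $c_i=c(\gamma,\sigma_i)$ and $b_i=c_i\varepsilon_i$. Then $Z_i=U_i+b_i+R_i$, where
$$
R_i=(\hat c_i-c_i)\varepsilon_i-\hat c_i(\hat X_i'\hat\delta-X_i'\delta).
$$
Let $\ell$ be an even exponent among the $\ell_j$, and put $L=1+\mu_\ell$. On every member of $\mathcal A$, we have $E|\varepsilon_I|\le1+E[\varepsilon_I^\ell]\to L$ and $\hat c_I-c_I\to_p0$. Together with conditions 3 and 4, this gives $R_I\to_p0$.

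Fix $\lambda\in(0,(1-\alpha)/2)$. By cutting its first factor, partition $\mathcal X$ into finitely many cells in $\mathcal A$ on which $c_i$ varies by at most $\lambda/(2L)$. Work on one cell. The vector $v=(\hat\mu-(1-\lambda)E[g(\varepsilon_I)])/\lambda$ converges in probability to $\mu$, so it lies in $\mathcal M_g$ w.p.a.1. Whenever it does, so does $(\hat c_I^{\,\ell_j}v_j)_{j\le p}$: rescale a distribution with moments $v$ by $\hat c_I$.

Let $F_n$ and $\hat F$ be the empirical distributions of $c_k\varepsilon_k$ and of $\hat c_I\varepsilon_k$, as $k$ ranges over the cell. The rescaled vector is exactly the one required by Lemma A.1 for $F=\hat F$ and $m=\hat m_I$. Hence $S_{\hat F}(\hat\chi_I)\le\alpha+\lambda$ w.p.a.1. Since $r$ is 1-Lipschitz in $b$,
$$
\sup_\chi|S_{F_n}(\chi)-S_{\hat F}(\chi)|\le\max_k|c_k-\hat c_I|\cdot E|\varepsilon_I|\le\frac\lambda2+o_p(1).
$$
So $S_{F_n}(\hat\chi_I)\le\alpha+2\lambda$ w.p.a.1. By Lemma A.2, non-coverage on the cell is at most $\alpha+2\lambda$. Average over the cells and let $\lambda\downarrow0$. ∎
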